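# Permanent Hysteresis in Static Poisson Uplinks with Three-Sector Antennas and Packet Deadlines

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spatiotemporal models of uplink IoT traffic assign one steady state to each device density and traffic rate. This paper proves that an infinite static Poisson uplink can have more than one. The base stations have ideal three-sector antennas with a common orientation, the devices invert their path loss, and packets expire after a long but finite deadline. The interference load $G$ is large and fixed, while the decoding threshold and the number of channels are sufficiently large. For all arrival rates between $e^{-(1-\kappa)G}$ and $e^{-\kappa G}$, where $\kappa<1/2$ is a constant, a network that starts empty stays almost empty forever. The same network, started with one packet per device, stays congested forever. This holds for random access, and for scheduling with an idealized data phase. No mean-field approximation is used. Without deadlines, at the same arrival rates, all but a small fraction of the random access queues grow linearly from every initial state.

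**Index Terms.** Internet of Things, uplink transmission, stochastic geometry, interacting queues, hysteresis, Toom's rule.

## I. Introduction

An IoT uplink has to recover from events, such as a power restoration, that make all of its devices transmit at once. Contention causes failures, failures keep buffers occupied, and occupied buffers cause more contention. A designer needs to know whether this loop can sustain itself at a load that the network otherwise carries easily.

Gharbieh et al. [1] compare scheduled uplink (SC-UL) and random access uplink (RA-UL) transmission on a Poisson network. They decouple the queues, solve a fixed-point equation, and draw one stability frontier for each scheme. Such a frontier presumes that the parameters determine the long-run state.

Several solutions of the decoupled equation would not refute this presumption. In the actual network, noise creates arbitrarily large islands of either state. The Poisson geometry also contains arbitrarily large overloaded and underloaded regions, which never move. One expects the islands of one state to grow until the other state disappears. This paper shows that three-sector antennas can prevent this, by making the islands of both states shrink.

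### A. Related Work

Stability conditions and approximations for static Poisson networks are given in [2], [3]. Bistability of ALOHA goes back to [4]. Mean-field stability and metastability are studied in [5]–[7], for finite populations or a single cell. Infinite queueing networks on grids are treated in [8], and a phase transition for CSMA on lattices in [9]. I know of no earlier proof that a free and a congested steady state coexist in a static Poisson SINR network.

Statistical physics suggests that they should not. In planar equilibrium systems, frozen disorder rounds first-order transitions [10], [11], and [12] argues for a similar principle out of equilibrium.

The mechanism used here is due to Toom [13], whose majority rule erodes islands of either state from three directions. Bennett and Grinstein [14] showed that this gives coexistence over a range of parameters. Toom's theorem covers transient faults only. McCann [15] showed that planar monotone binary automata do not tolerate a combination of transient and permanent faults, and Theorem 2 is a queueing counterpart of that obstruction. The multiscale analysis borrows sparse fault sets from [16], the waiting for rare recoveries of bad regions from [17], and triangular covers from [13], [18].

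### B. Contributions

All results assume aligned ideal sectors, a large load, and the scaling of Section II-E.

- Three-sector interference is shown to have Toom's eroding property for every path-loss exponent $\eta>2$ (Lemma 1).
- With a long finite deadline, the erosion survives both the temporal noise and the frozen Poisson geometry. For an interval of arrival rates, the network remembers its initial state forever and has at least two stationary laws (Theorem 1). This covers RA-UL, and SC-UL with an idealized data phase.
- Without deadlines, three distant overloaded neighborhoods keep the triangle between them congested. RA-UL then collapses throughout the same interval, even from an empty start (Theorem 2).

### C. Notation & Organization

$B(z,r)$ is a closed disc, and $\langle\cdot,\cdot\rangle$ is the scalar product. The positive constants $c,C$ may change from line to line. They never depend on the number of channels, the time, the location, or the level of the multiscale construction.

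Section II presents the model. Section III contains the analysis and the theorems. Section IV discusses their scope, and Section V concludes.

## II. System Model

### A. Spatial & Physical Layer Parameters

Base stations (BSs) and devices form independent Poisson processes on $\mathbb R^2$ with intensities $\lambda$ and $\mu=\alpha\lambda$. They do not move, and their realization is called the *geometry*.

Let $u_1,u_2,u_3$ be unit vectors at mutual angles of $120^\circ$, and let $C_b$ be the cone of half-angle $60^\circ$ around $u_b$. Sector $b$ of the BS at $y$ hears exactly the devices in $y+C_b$.

Device $j$ is located at $X_j$ and is served by its nearest BS $Y_j$. Its *type* $b_j$ is the sector that contains it. It transmits with power $\rho|X_j-Y_j|^\eta$. The path loss is $r^{-\eta}$ with $\eta>2$, and the noise power is $\sigma^2>0$. Power gains are unit exponentials, independent across links and slots. A transmission is decoded if its SINR at the serving sector exceeds $\theta\ge1$.

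### B. MAC Layer Parameters

Packets arrive independently with probability $a$ per device and slot, and $A_i(t)$ is the arrival indicator. Buffers are unlimited and first come first served. A packet that arrives in slot $t$ may be sent in slots $t+1,\dots,t+D$, after which it is discarded. The case $D=\infty$ is that of [1]. The queue length at the start of slot $t$ is $Q_i(t)$.

In each slot, every *contending* device transmits on one of $n$ channels, chosen uniformly and independently. Two initial states are compared. In the *empty start*, all buffers are empty. In the *burst start*, every device contends and holds one fresh packet.

### C. SC-UL Scheme

A nonempty device without a grant contends by sending a request. A decoded request grants the next $N$ slots, and the grant is released if the buffer empties.

The data phase is idealized. A resource block is always available, and each granted slot delivers a packet independently with a fixed probability $P\in(0,1]$. A constant data success probability is also used in [1, Lemma 2].

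### D. RA-UL Transmission

Every nonempty device contends by sending its oldest packet. For this scheme, set $N=0$ and $P=1$ below.

### E. Methodology of Analysis

The parameters $\eta$, $\alpha$, $N$, $P$ and $p_0=e^{-\theta\sigma^2/\rho}\in(0,1)$ are fixed. So is the load

$$G=\frac{\alpha\,\theta^{2/\eta}c_\eta}{3n},\qquad c_\eta=\frac{2\pi/\eta}{\sin(2\pi/\eta)}\ge1 .$$

The number $n$ is taken large, so $\theta$ is large too. The results hold at finite $n$, uniformly in time.

The model is scale invariant, so choose units with $\pi\lambda=\theta^{2/\eta}$. Then $\mu=3Gn/(\pi c_\eta)$. The *range* $r_j=\theta^{1/\eta}|X_j-Y_j|$ of a typical device satisfies $\mathbb P\{r>x\}=e^{-x^2}$. Its type is uniform and independent of its range. Put

$$w_j(y,b)=\frac1n\,\frac{\mathbb 1\{X_j-y\in C_b\}}{1+(|X_j-y|/r_j)^\eta}.$$

Let $I_i(t)$ be the sum of $w_j(Y_i,b_i)$ over the contending devices $j\ne i$. Given the geometry and the past, a contention attempt by $i$ succeeds with probability

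$$p_i(t)=p_0\prod_{j\ne i\text{ contending}}\bigl(1-w_j(Y_i,b_i)\bigr),\qquad p_0e^{-(1+1/n)I_i(t)}\le p_i(t)\le e^{-I_i(t)}. \tag{1}$$

The *fraction* of devices with a property is their expected number per unit area, divided by $\mu$.

The proof traces a deviation from the initial state backward in time. Such a trail can be steered in three directions. With high probability it can be steered arbitrarily far, which is impossible in the finite time since the start.

## III. Performance Analysis

### A. Stochastic Geometry Analysis

Let $\xi_b$ be a random vector with density

$$\frac{3}{\pi c_\eta}\,\mathbb 1\{v\in C_b\}\;\mathbb E\,\frac1{1+(|v|/r)^\eta}.$$

For a fixed $y$, the expected sum of $w_j(y,b)$ over the devices of one type in a set $E$ is $\frac G3\,\mathbb P\{y+\xi_b\in E\}$. Define

$$\kappa_0=\inf_{d>0}\max\Bigl\{\tfrac13+\tfrac23\mathbb P\{\langle u_1,\xi_1\rangle\ge d\},\ \tfrac16+\tfrac13\mathbb P\{\langle u_1,\xi_2\rangle\ge-d\}\Bigr\}. \tag{2}$$

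The first term tends to $1/3$ as $d\to\infty$. The second is below $1/2$ for every $d$, because $\xi_2$ has positive density on all of $C_2$. Hence $\kappa_0<1/2$, and $\kappa_0$ depends only on $\eta$.

Fix $\kappa\in(\kappa_0,1/2)$ and $\varepsilon\in(0,1/2)$. Put $\gamma=\min(\kappa-\kappa_0,\varepsilon)/10$ and $e_s=-u_s$.

Tile the plane with squares of side $h$, centered at the *sites* $z\in h\mathbb Z^2$. The *class* $(z,b)$ is the set of type-$b$ devices in the square of $z$. Its mean size is $K=\mu h^2/3$. Given $d$ and $M$, put

$$\psi_s(z,b)=\langle e_s,z\rangle-d\,\mathbb 1\{b=s\}.$$

The class $(z',b')$ is *$s$-ahead* of $(z,b)$ if $|z'-z|\le M$ and $\psi_s(z',b')\ge\psi_s(z,b)+h$. The first lemma says that, in each of three directions, more than half of the interference comes from ahead.

**Lemma 1.** *There are $d>0$ and $h\le1/4$, with $1/h$ an integer, such that the following holds for all large $M$. Let $|y-z|\le2h$, and let $b'$ be a uniform type independent of $\xi_b$. For all $b$ and $s$, the pair $(y+\xi_b,b')$ falls in a class $s$-ahead of $(z,b)$ with probability at least $1-\kappa_0-2\gamma$.*

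*Proof.* Consider the probability that $\psi_s(y+\xi_b,b')\le\psi_s(y,b)$. If $b=s$, then $\langle e_s,\xi_b\rangle\le0$ always, and this probability is the first term in (2). If $b\ne s$, the condition $\langle e_s,\xi_b\rangle\le0$ covers $30^\circ$ of the $120^\circ$ cone, and the probability is the second term.

Choose $d$ so that both terms are below $\kappa_0+\gamma$. The laws have no atoms. For small $h$, the increment of $\psi_s$ therefore exceeds $4h$ with probability at least $1-\kappa_0-\gamma$. Take $M$ with $\mathbb P\{|\xi_b|>M-1\}\le\gamma$. Replacing $y$ by $z$, and $y+\xi_b$ by its site, changes the displacement by at most $3h$. ∎

**Lemma 2.** *There is a constant $C_\eta$, depending only on $\eta$, with the following property for large $n$. Each site $z$ has events $E_x$, $x\in\{M,2M,4M,\dots\}$, determined by the geometry in $B(z,2x)$, with $\mathbb P(E_x^c)\le e^{-(nx)^c}$. If they all occur, then every BS $y$ whose cell meets the square of $z$ satisfies $|y-z|\le2h$, and for all $b$ and $s$:*

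- *(S1) The sum of $w_j(y,b)$ over the classes $s$-ahead of $(z,b)$, omitting devices served by $y$, is at least $(1-\kappa_0-3\gamma)G$.*
- *(S2) The sum of $w_j(y,b)$ over all classes within distance $M$ of $z$ lies in $[(1-2\gamma)G,(1+\gamma)G]$.*
- *(S3) Each of these classes has at most $2K$ devices.*
- *(S4) For all $x\ge M-1$, $\ \sum_{|X_j-z|>x}(2r_j/|X_j-z|)^\eta\le C_\eta Gn\,x^{2-\eta}$.*

*Proof.* See the Appendix. ∎

Call $z$ *sound* if all its events $E_x$ occur. Fix $M\ge3$ large enough for Lemma 1 and with $C_\eta(M-1)^{2-\eta}\le\gamma$. At a sound site, the classes beyond distance $M$ then contribute at most $\gamma G$ to $I_i$.

Put $\delta=\gamma/(3(M+1)^2)$. Since $w_j\le1/n$, any set with at most $\delta K$ devices from each class within distance $M$ also contributes at most $\gamma G$. None of $d,h,M,\delta$ depends on $G$.

### B. Queueing Theory Analysis

Assume from now until the end of Theorem 1 that $G$ is large, that $e^G\le D<\infty$, and that

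$$e^{-(1-\kappa)G}\le a\le e^{-\kappa G}. \tag{3}$$

All estimates are uniform over this interval.

The two starts are treated together. After the empty start, a device is *wrong* if it is nonempty. After the burst start, it is wrong if it is not contending. A class is wrong if more than $\delta K$ of its devices are wrong. A point $(z,t)$ is wrong if some class at $z$ is wrong at time $t$. No point with $t\le0$ is wrong.

Put $L_0=n^{\lceil2+2/(\eta-2)\rceil}$, and group the squares into *blocks* of side $L_0$.

**Lemma 3.** *There is a constant $\tau$ such that, for large $n$, one can define events called failures, indexed by sound sites and slots, with the following properties.*

*(a) Suppose that $z$ is sound, that $(z,b)$ is wrong at time $t$, and that $z$ has no failure in $[t-\tau,t-1]$. Then, for each $s$, some class $s$-ahead of $(z,b)$ is wrong at some time in $[t-\tau,t-1]$.*

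*(b) On an enlarged probability space, each block carries two indicators in each slot $t\in\mathbb Z$, a mark and a flag. All of them are independent given the geometry.*

- *Every failure lies in a block that is marked in that slot. A mark has probability at most $e^{-n^c}$.*
- *A block with $m$ devices is flagged with probability at least $e^{-C(1+m)}$.*
- *A block flagged in all $D+N+\tau$ slots before time $t$ contains no wrong point during $(t-\tau,t]$.*

*Proof.* Draw a channel and an own-link gain for every device, whether or not it transmits. Draw the gains to other BSs separately for each channel. This does not change the model.

For $i$ in the square of a sound site $z$, define two bounds on the indicator that its attempt would succeed.

- $S_i^-$ is computed as if every device farther than $L_0$ from $z$ transmitted on every channel.
- $S_i^+$ counts only interferers in classes within distance $M$ that are not served by $Y_i$.

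Suppose that, for some $s$, no class $s$-ahead of the class of $i$ is wrong in the current slot. After the empty start, (S1) and (S2) give $I_i\le(\kappa_0+6\gamma)G$. Then (1), (S4) and $nL_0^{2-\eta}\le1/n$ give the first bound below. After the burst start, (S1) gives the second:

$$\mathbb P\{S_i^-=1\mid\text{past}\}\ge p_*:=e^{-(\kappa_0+7\gamma)G},\qquad \mathbb P\{S_i^+=1\mid\text{past}\}\le p^*:=e^{-(1-\kappa_0-4\gamma)G}. \tag{4}$$

We construct bounded nonnegative potentials $V_u(i,t)$ for $0\le u\le\tau$, and bounded variables $\phi_u(i,t)\ge V_{u-1}(i,t+1)$ for $1\le u\le\tau$. They satisfy:

1. $V_0(i,t)\ge1$ if $i$ is wrong.
2. $V_\tau(i,t)\le\delta/4$ always, and $V_u(i,0)\le\delta/4$ for $u<\tau$.
3. $\mathbb E\{\phi_u(i,t)\mid\text{past}\}\le V_u(i,t)$ whenever the relevant bound in (4) holds.

*1) Empty start.* Let $F_i$ equal $0$ for an empty device, $2^{Q_i}$ for a device with a grant, and $(1+P/4)2^{Q_i}$ for a contending device.

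For a device with a grant, put $\chi_i=(1+P/4)(1-Z_i/2)$, where $Z_i$ indicates a delivered packet. Otherwise put $\chi_i=1-PS_i^-/5$. In both schemes,

$$F_i(t+1)\le \chi_iF_i(t)(1+A_i)+3A_i .$$

By (3), $a/p_*\le e^{-3\gamma G}$. Under (4), the right side therefore has conditional mean at most $\omega F_i(t)+3a$, where $\omega=1-p_*P/10$. Take

$$V_u=\omega^uF_i+3a\,\frac{1-\omega^u}{1-\omega},$$

and obtain $\phi_u$ by inserting the bound on $F_i(t+1)$ into $V_{u-1}$. We have $F_i\le2^{D+1}$, and $30a/(p_*P)\le\delta/8$ for large $G$. So properties 1–3 hold for a large $\tau$.

*2) Burst start.* Take $\tau=N+\lceil e^{(1-\kappa+\gamma)G}\rceil\le D$. Let $g$ be the number of granted slots that the device has left. Put $J_u=0$ if the device contends and holds a packet that will still be unexpired $u$ slots later, and $J_u=1$ otherwise. Define

$$V_u=(1-a)^{(u-g)^+}J_u+up^* .$$

If $g\ge1$, take $\phi_u=V_u$. If $g=0$, take

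$$\phi_u=S_i^++(1-a)^{u-1}(1-A_i)J_u+(u-1)p^* .$$

Properties 1 and 3 are immediate. Property 2 follows from $(1-a)^{\tau-N}\le\exp(-e^{\gamma G})$ and $\tau p^*\le(N+2)e^{-5\gamma G}$.

*3) Failures.* Declare a failure at $(z,t)$ if, for some class at $z$ and some $u$, the class sum of $\phi_u(i,t)$ exceeds its conditional mean by more than $\delta K/(2\tau)$.

Suppose that $[t-\tau,t-1]$ contains no failure at $z$ and no wrong class $s$-ahead of $(z,b)$. Telescope the class sum of $V_{t-t'}(i,t')$ from $t'=(t-\tau)^+$ to $t'=t$. It starts at no more than $\delta K/2$ and grows by at most $\delta K/2$. So $(z,b)$ is not wrong at time $t$, which proves (a).

We next show that a failure has probability at most $e^{-n^c}$, given the past. Delete from the class sum every channel chosen by more than $n^{0.1}$ members of the class. Except with probability $e^{-n^c}$, nothing is deleted.

Given all channel choices, the contributions of different channels are independent and bounded by $Cn^{0.1}$. By Hoeffding's inequality, a deviation of order $n$ from the mean given the channels has probability at most $e^{-cn^{0.8}}$.

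Changing the channel of a class member changes that mean by at most $Cn^{0.1}$. Changing the channel of another device $j$ changes it by at most $Cn^{0.1}\max_i nw_j(Y_i,b_i)$. By (S3) and (S4), the squares of these bounds sum to at most $Cn^{1.2}$. The bounded differences inequality completes the estimate.

*4) Flags and marks.* After the empty start, call a slot favorable for a block if the block has no arrivals. After the burst start, call it favorable if every device of the block has an arrival and an own-link gain below $\theta\sigma^2/\rho$. Flag the block if the slot is favorable and an independent fair coin shows heads. The two claims about flags follow.

Now condition on all flags. An unflagged block has probability at least $1/2$, so this at most doubles its failure probabilities. In a flagged block, the forced values can only reduce each $\phi_u$.

A failure at $z$ depends on the current slot only through variables of devices within $L_0$ of $z$ and through gains at BSs within $2h$ of $z$. Given the geometry, the flags and the past, the blocks that contain a failure therefore form a 10-dependent field with marginals at most $e^{-n^c}$.

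By [19, Theorem 1.3], a 10-dependent Bernoulli field on $\mathbb Z^2$ with marginals at most a small $p$ is dominated by an i.i.d. field with parameter $Cp^c$. Apply this slot by slot to obtain the marks. Extend the marks and flags independently to negative times. ∎

### C. Multiscale Solution & Performance Assessment

A *trail* is a sequence of wrong points in which each step has length at most $M$ and goes back between $1$ and $\tau$ slots. For a chosen $s$, the *height* of a position is its $e_s$-coordinate, and a *gain* is a difference of heights.

#### 1) Avoiding obstacles

**Lemma 4.** *Fix $s$ and at most $m$ discs of radius $r$, and put $W=20mr$. Consider a walk in which we name an index $s'$ before each step. The step $v$ is then arbitrary, subject to $\langle e_{s'},v\rangle\ge\ell$ and $|v|\le R\ell\le r$.*

*There are at most $m$ disjoint triangles, each containing a disc center, whose diameters sum to at most $12mr$. There is also a naming rule that names $s$ outside these triangles. Under this rule, a walk started farther than $W$ from all centers has the following properties.*

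*(a) None of its positions lies in a disc.*

*(b) Its height never falls more than $W$ below an earlier value.*

*(c) Whenever its total gain is $g$, its total displacement is at most $R(g+W)+W$.*

*Proof.* Put $\|v\|=\max_{s'}\langle e_{s'},v\rangle$ and $\Delta(x,r')=\{z:\|z-x\|\le r'\}$. This triangle has diameter at most $4r'$.

Two intersecting triangles of radii $r'$ and $r''$ lie in one of radius $r'+r''$. To see this, move a common point to the origin and add the right sides of their defining inequalities.

Start with triangles of radius $3r$ around the centers, and merge until they are disjoint. The radii sum to at most $3mr$. Each disc lies in $\Delta(x,r'-2r)$ for some final triangle $\Delta(x,r')$.

Inside $\Delta(x,r')$, name an index attaining $\|z-x\|$. This quantity exceeds $r'-r$ on entry and then increases, which proves (a).

The height decreases only in steps that start in a triangle. The heights crossed by these steps lie in a set of total length at most $14mr$, which proves (b).

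For (c), follow the walk, and on meeting a triangle skip to the position after its last visit so far. If the walk is currently in that triangle, skip to its current position. Each triangle is skipped at most once, so the skips have total displacement at most $W$. Every remaining step gains at least $\ell$, so there are at most $(g+W)/\ell$ of them. ∎

We also use the following choice of a stopping height. Given $m$ centers and numbers $d'$ and $\Lambda$ with $12md'<\Lambda$, there is a gain in $[\Lambda,3\Lambda/2]$ whose height differs by more than $3d'$ from the height of every center. Call it a *target with margin $d'$*. Suppose that the steps and disc radii are at most $d'$. Then a walk stopped on first reaching the target ends farther than $d'$ from every disc.

#### 2) Defects and faults

Put $m=200$, $R_0=2M/h$, $T_0=L_0^2$, and

$$L_{k+1}=L_k^{100},\qquad R_{k+1}=16R_k,\qquad T_{k+1}=\lceil e^{L_k^{10}}\rceil .$$

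For large $n$, we have $16R_k\le L_k^{0.1}$ and $T_k\le e^{L_k}$ for all $k$. Below, *defects* are permanent and *faults* are transient.

A site $z$ is a *0-defect* if $B(z,R_0L_0)$ contains an unsound site. A point $(z,t)$ is a *0-fault* if some block meeting $B(z,R_0L_0)$ is marked during $[t-T_0,t]$. Every point is *0-safe*.

To pass from level $k$ to level $k+1$, write $L=L_k$, $T=T_k$, $H=L^{200}T$ and $U_z=B(z,L^{102})$.

- The site $z$ is a *$(k+1)$-defect* if $U_z$ contains $m+1$ $k$-defects at mutual distances above $L^2$, or if some block meeting $B(z,2L^{102})$ has more than $L^3$ devices.

If $z$ is not a $(k+1)$-defect, fix a maximal such family of $k$-defects and call its members the *centers* of $z$. There are at most $m$ centers, and their discs of radius $L^2$ cover the $k$-defects in $U_z$. The next three notions are defined only for these $z$.

- A *storm* occurs at $(z,t)$ if $U_z\times[t-2H,t]$ contains more than $L^{20}$ $k$-faults, any two of which differ by more than $L^2$ in space or $10T$ in time.
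- An interval $[t_0-3H,t_0]$ is a *passage* for $z$ if two conditions hold. First, $U_z$ has no $k$-fault during it. Second, for $j=1,\dots,m+1$, all blocks within $L^3$ of a center are flagged in the $D+N+\tau$ slots before $t_j=t_0-H-j\lfloor H/(m+2)\rfloor$.
- The point $(z,t)$ is a *$(k+1)$-fault* if $[t-T_{k+1},t]$ contains the time of a storm at $z$, or contains no passage for $z$.

Finally, a point $(z,t)$ is *clear* if it is $k$-safe and $B(z,L^{24})\times[t-H,t]$ contains no $k$-fault. It is *$(k+1)$-safe* if it is clear and $B(z,L^{50})$ contains no $k$-defect.

**Lemma 5.** *For large $n$ and all $k$, a site is a $k$-defect with probability at most $L_k^{-1000}$. Given the geometry, the probability that a site has a $k$-fault during a given interval of length $T_k$ is also at most $L_k^{-1000}$.*

*Proof.* For $k=0$, use Lemmas 2 and 3. By induction, a $k$-defect is determined by the unsound sites and the block counts within distance $L_k^{1.1}$. It is increasing in the set of unsound sites.

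Given the geometry, a $k$-fault at $(z,t)$ is determined by the marks and flags in $B(z,L_k^{1.1})\times[t-2T_k,t]$. It is increasing in the marks and decreasing in the flags.

*Defects.* Ignore the events $E_x$ with $x>L$ in the definition of soundness. This can only remove $k$-defects, and it makes those at mutual distances above $L^2$ independent. It changes something in $U_z$ with probability at most $e^{-L^c}$. The same bound holds for an overfull block. So a $(k+1)$-defect has probability at most

$$(L^{205}L^{-1000})^{201}+2e^{-L^c}\le L_{k+1}^{-1000}.$$

*Storms.* Divide time into intervals of length $T$. The separated faults of a storm give independent events, chosen among at most $L^{500}$ pairs of a site and an interval. A storm therefore has probability at most $(L^{-500})^{L^{20}}\le e^{-L^{20}}$.

*Passages.* A passage requires at most $CL^6/L_0^2$ flags, each of probability at least $e^{-CL^3}$. They are all present with probability at least $e^{-L^9}$. The absence of $k$-faults has probability at least $1/2$.

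Both events are increasing in the flags and decreasing in the marks. By Harris's inequality, an interval is a passage with probability at least $e^{-L^9}/2$. Intervals separated by $H$ are independent, and at least $e^{L^{10}/2}$ of them fit into a period of length $T_{k+1}$. So the probability of no passage in that period is below $e^{-L^{20}}$.

A union bound over at most $4T_{k+1}$ events completes the induction. ∎

#### 3) Steering a trail

**Lemma 6.** *Let $(z,t)$ be wrong and $k$-safe, and be neither a $k$-defect nor a $k$-fault. For each $s$, there is a trail from $(z,t)$ that stays in $B(z,R_kL_k)\times[t-T_k,t]$, gains at least $L_k$, and ends at a $k$-safe point.*

Such a trail is called a *$k$-move*.

*Proof.* For $k=0$, apply Lemma 3(a) $\lceil(L_0+d)/h\rceil$ times. Each application raises $\psi_s$ by at least $h$.

Assume the claim at level $k$, and write $R=R_k$. Let $(z,t)$ satisfy the hypotheses at level $k+1$. The displacement bounds below hold at every stage of the constructions, so all positions stay in $B(z,L^{101})$.

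*Step 1: crossing the faults.* Let $(z',t')$ be wrong and clear, with $z'\in B(z,16RL^{100})$ and $t'\in[t-T_{k+1},t]$. Suppose that $z'$ is farther than $L^{48}$ from the centers of $z$. We claim that, in each of the three directions, there is a trail from $(z',t')$ that

- lasts at most $H$ slots and stays within $4RL^{45}$ of $z'$, and
- gains at least $L^{45}$ and ends at a clear point.

Call it an *intermediate move*.

There is no storm at $(z,t')$. So the $k$-faults in $U_z\times[t'-2H,t']$ are covered by at most $L^{20}$ cylinders of radius $L^2$ and duration $20T$. Choose a target in $[L^{45},3L^{45}/2]$ with margin $L^{24}$ for their axes. The interval $[t'-H,t']$ has a subinterval of length $L^{100}T$ that meets no cylinder.

Make $k$-moves by the rule of Lemma 4. The obstacles are the bases of the cylinders that contain a $k$-fault during $[t'-H,t']$. The starting condition holds because $(z',t')$ is clear and $W=20L^{22}$. By Lemma 4(a), the next $k$-move always exists.

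On entering the fault-free subinterval, name only the desired direction. Stop as soon as the target is reached, before or after this switch. By Lemma 4(b), the target is reached before the subinterval ends. Lemma 4(c) gives the displacement bound. The margin makes the endpoint clear.

*Step 2: waiting for a passage.* Fix $s$. Choose a target in $[L^{100},3L^{100}/2]$ with margin $L^{50}$ for the centers of $z$. Choose a passage $[t_0-3H,t_0]\subset[t-T_{k+1},t]$.

From $(z,t)$, make intermediate moves by the rule of Lemma 4, with discs of radius $L^{48}$ around the centers. The starting condition holds because $(z,t)$ is $(k+1)$-safe.

If the target is reached, stop. The endpoint is then $(k+1)$-safe. Otherwise, the first position $z_0$ with time at most $t_0$ has time at least $t_0-H$ and is farther than $L^{48}$ from the centers.

*Step 3: crossing the defects.* From $z_0$, make $k$-moves by the rule of Lemma 4, now with discs of radius $L^2$ and $W=20mL^2$. There are no $k$-faults in the passage. We claim that the target is reached at a time no earlier than $t_0-2H$.

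Suppose not. For each $j=1,\dots,m+1$, the trail has a wrong point during $(t_j-\tau,t_j]$. By Lemma 3(b), this point is farther than $L^3$ from all centers. Let $z_j$ be the starting position of the $k$-move that contains it. Then $z_j$ is farther than $L^3-RL$ from all centers.

There are at least $L^{199}$ moves between $z_{j-1}$ and $z_j$. They cannot all name $s$, since the target would then be reached. So one of the triangles is visited. Let $\Delta_j$ be the last one visited before $z_j$.

After leaving $\Delta_j$, the walk covers a distance of at least $L^3/2$ while naming $s$. It therefore gains at least $L^3/(2R)>2W$. By Lemma 4(b), it never returns to $\Delta_j$. Thus $\Delta_1,\dots,\Delta_{m+1}$ are distinct, although there are at most $m$ triangles. This proves the claim.

The endpoint is clear, because the passage extends another $H$ slots into the past. The margin makes it $(k+1)$-safe. Applying Lemma 4(c) to Steps 2 and 3, with ratios $4R$ and $R$, bounds the whole displacement by $16RL^{100}$. ∎

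#### 4) Finite deadlines

**Theorem 1.** *Consider RA-UL, or SC-UL with the data phase of Section II-C, in the three-sector model and scaling of Section II. Fix $\kappa\in(\kappa_0,1/2)$ and $\varepsilon\in(0,1/2)$. There is $G_0$ such that, for each $G\ge G_0$ and each finite $D\ge e^G$, there is $n_0$ with the following property. For all $n\ge n_0$, all $a$ satisfying (3), and all $t\ge0$:*

*(i) After the empty start, at most a fraction $\varepsilon$ of the devices are nonempty, and at least a fraction $1-\varepsilon$ have $p_i(t)\ge e^{-\varepsilon G}$.*

*(ii) After the burst start, at least a fraction $1-\varepsilon$ of the devices contend, and at least a fraction $1-\varepsilon$ have $p_i(t)\le e^{-(1-\varepsilon)G}$.*

*For almost every geometry, the network has at least two stationary laws.*

*Proof.* Fix $(z,t)$. By Lemma 5 and a union bound, the following holds with probability at least $1-1/L_0$. For every $k$, there is no $k$-defect in $B(z,L_k^{50})$ and no $k$-fault in $B(z,L_k^{24})\times[t-L_k^{200}T_k,t]$.

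If $(z,t)$ were wrong on this event, Lemma 6 would give trails of arbitrarily large gain. But a trail from time $t$ has at most $t$ steps, each of length at most $M$. Hence

$$\sup_{z,t}\ \mathbb P\{(z,t)\text{ is wrong}\}\le1/L_0. \tag{5}$$

By (5) and the Cauchy–Schwarz inequality, the fraction of wrong devices is at most $\delta+o(1)\le\varepsilon$, uniformly in $t$.

With probability $1-o(1)$, the site $z$ is sound and no class within distance $M$ is wrong at time $t$. Every device in its square then has $I_i\le2\gamma G$ after the empty start, and $I_i\ge(1-3\gamma)G-1/n$ after the burst start. Now (1) gives (i) and (ii).

For almost every geometry, the total mean received power at each BS is finite. The dynamics is then a Feller chain on a product of finite sets. If it has only one stationary law, the time-averaged contention probabilities of each device have the same limit under both starts.

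The event that these two averages are asymptotically equal for every device is translation invariant. So it has probability zero or one. By dominated convergence, probability one contradicts (i) and (ii). ∎

#### 5) No deadlines

**Theorem 2.** *Consider RA-UL with $D=\infty$ in the same model and scaling, and fix $\kappa$ and $\varepsilon$ as above. For each large $G$ there is $n_0$ such that the following holds for $n\ge n_0$ and $e^{-(1-\kappa)G}\le a<1$. From every initial state, at least a fraction $1-\varepsilon$ of the devices satisfy $\liminf_{t\to\infty}Q_i(t)/t>0$.*

*Proof.* Call a finite set $\mathcal S$ of devices *self-sustaining* if each member has success probability below $a$ when exactly $\mathcal S$ contends.

*Step 1: such sets diverge.* Let $\bar S_i(t)$ be the success indicator of $i$ when exactly $\mathcal S$ contends. The sums of $A_i-\bar S_i$ are random walks with positive drift.

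Consider the event that every $i\in\mathcal S$ has an arrival in slot $t-1$, and that all these walks, started at $t$, stay nonnegative forever. It has positive probability: force arrivals during a long initial period, and use the strong law afterwards. By ergodicity in time, it occurs for some $t$ almost surely.

From then on, all of $\mathcal S$ contends, by induction on the slots. The true successes are therefore bounded by $\bar S_i$, and every queue in $\mathcal S$ grows linearly.

*Step 2: three corners.* Redefine the defects using only (S1) in place of soundness, and omit the condition on block counts. The new defects are among the old ones, so the first bound of Lemma 5 still holds. Adding devices can only remove defects.

Call $z$ *regular* if $B(z,L_k^{200})$ contains no $k$-defect for any $k$. This has probability at least $1-1/L_0$.

Put $x_0=10R_0L_0$, and choose $m_0$ with $(1-1/(2n))^{m_0-1}<a$. Call $z$ *pinned* if every BS whose cell meets $B(z,x_0+2)$ serves at least $m_0$ devices in each sector. By (1), the devices of such a sector form a self-sustaining set.

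A regular site can be made pinned by adding finitely many uniform points to finitely many sectors. Given the BSs, this addition is absolutely continuous with respect to the Poisson law. So a site is both regular and pinned with positive probability.

The triangle $\mathcal T=\{z:\langle e_s,z\rangle\ge-\Lambda\text{ for all }s\}$ has corners $2\Lambda e_s$. Consider the event that the sites nearest to its three corners are all regular and pinned. Approximate it by events that depend on bounded neighborhoods of the corners. Its probability then has a positive limit as $\Lambda\to\infty$, and these events are asymptotically pairwise independent along $\Lambda=2^j$. By the second moment method, almost surely infinitely many of them occur.

Fix a large such $\Lambda$. Let $\mathcal P$ be the set of devices in the sectors that pin the corners.

*Step 3: peeling.* In round $0$, remove all classes outside $B(0,4\Lambda)$. In each later round, let $\mathcal P$ and the remaining classes contend, and remove every class that contains a device with success probability at least $a$.

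The process terminates. The remaining devices, together with $\mathcal P$, form a self-sustaining set. Classes within $x_0$ of a corner are never removed.

Call $(z,t)$ wrong if a class at $z$ is removed in round $t$. Suppose that $z$ satisfies (S1) and $t\ge1$. Then, for each $s$, some class $s$-ahead of the removed one was removed earlier, because $e^{-(1-\kappa_0-3\gamma)G}<a$.

Call a site $k$-safe if, for every $j<k$, it has no $j$-defect within $L_j^{50}$. Lemma 6 holds for this process, without time bounds, for moves whose disc $B(z,R_kL_k)$ lies in $B(0,3\Lambda)$. Indeed, to obtain a $(k+1)$-move, make $k$-moves by the rule of Lemma 4, with discs of radius $L_k^2$ and the target of Step 2 of that proof. The walk can always be continued and its rounds decrease, so it reaches the target.

*Step 4: a regular origin survives.* Suppose that the origin is regular and that a class there is removed. We construct infinitely many moves whose endpoints lie in $\mathcal T$ and are safe at all levels.

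Let the current position have distance $x$ from the nearest corner. It is wrong, so $x>x_0$. Take the largest $k$ with $10R_kL_k\le x$. Then $x\le L_k^{102}$. Since the corner is regular, there is no $j$-defect within $L_j^{150}$ of the position for any $j\ge k$.

Make a $k$-move along the inward normal $e_s$ of the nearest side of $\mathcal T$. The other two sides are at distance at least $x/2$, and the move has length at most $x/10$. So its endpoint lies in $\mathcal T$. The endpoint is $k$-safe, and hence safe at all levels.

This can be repeated forever, although the rounds decrease. The contradiction shows that all devices in the square of a regular origin belong to a self-sustaining set. Step 1 and the Cauchy–Schwarz inequality finish the proof. ∎

## IV. Discussion

Replacing all interferers by their average gives $p=p_0e^{-Gx}$, where $x$ is the contending fraction. This equation sees the antennas only through the factor $1/3$ in $G$, so it misses the directional effect of Lemma 1. For RA-UL without deadlines, it reads $x=\min\{1,(a/p_0)e^{Gx}\}$. Throughout (3), its smallest solution is below $2a/p_0$ for large $G$. Iteration from an empty network therefore predicts almost empty queues, whereas Theorem 2 shows that nearly all of them diverge.

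The two theorems differ in what happens at an overloaded neighborhood. With a deadline, it occasionally empties, and the congestion that it supports can detach and erode. Without one, its backlog grows and it eventually never empties again. The number $n_0$ in Theorem 1 depends on $D$, so the theorems are consistent.

The results have definite limits. They do not settle uniqueness for omnidirectional antennas, for independently oriented sectors, or at the thresholds used numerically in [1]. For SC-UL, only the contention phase is modeled exactly. The constants $G_0$ and $n_0$ are very large, and Theorem 2 gives no bound on the time to collapse.

## V. Conclusions

Device density and traffic rate need not determine the long-run state of a static Poisson uplink. With aligned ideal three-sector antennas and long finite deadlines, in the regime of large load, threshold and channel count, a free and a congested state both persist over an interval of arrival rates. One packet per device at the start decides between them, under either access scheme. Without deadlines, random access loses the free state throughout that interval. A stability frontier for such networks must therefore specify the initial state and the discard policy.

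## Appendix

### A. Proof of Lemma 2

Fix $x\ge M$, and put $v=nx^2$ and $\beta=1/(100\eta)$. Divide the plane into tiles of side $\zeta=v^\beta/\sqrt n$. The mean numbers of BSs and devices in a tile are of order $v^{2\beta}$.

Call a tile *tame* if it contains a BS and at most $v^{3\beta}$ devices. Except with probability $e^{-v^c}$, all tiles meeting $B(z,x+1)$ are tame. A device in a tame tile is within $2\zeta$ of its BS and has $r_j\le Cv^\beta$.

Let $0\le f(X,r,b)\le1+r^\eta$, with $f=0$ for $X\notin B(z,x+1)$. Split $\sum_jf(X_j,r_j,b_j)$ over the tiles, and replace the contribution of a tile by zero if it is not tame. By Cauchy–Schwarz, this changes the mean by $o(1)$.

There are at most $Cv$ contributions, each bounded by $Cv^{(3+\eta)\beta}\le Cv^{1/40}$. Each depends only on the points within two tiles of its own. Apply Hoeffding's inequality to each of the 25 residue classes of tiles modulo 5. Except with probability $e^{-v^c}$,

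$$\Bigl|\sum_jf(X_j,r_j,b_j)-\mathbb E\sum_jf(X_j,r_j,b_j)\Bigr|\le v^{3/4}. \tag{6}$$

Let $E_x$ require that all these tiles are tame and that (6) holds for $f=r^\eta\,\mathbb 1\{X\in B(z,x)\}$. This event is determined by the geometry in $B(z,2x)$. For large $n$, it implies

$$\sum_{X_j\in B(z,x)}r_j^\eta\le2\pi\mu x^2\,\mathbb Er^\eta .$$

Summing over dyadic annuli gives (S4).

For $x=M$, we add finitely many further instances of (6) to $E_M$. Here $\zeta\to0$, which gives $|y-z|\le2h$. The indicators of the classes give (S3).

For (S1) and (S2), cover $B(z,2h)$ by finitely many small boxes. For each box, bound the relevant summand $nw_j(y,b)$ by its infimum and supremum over $y$ in the box. By dominated convergence, the boxes can be chosen, independently of $n$, so that the two resulting sums have means within $\gamma Gn/4$ of each other. Apply (6) to both.

Uniformly in $y\in B(z,2h)$, each sum of $w_j(y,b)$ is then within $\gamma G/2$ of its mean for deterministic $y$. By Lemma 1, that mean is at least $(1-\kappa_0-2\gamma)G$ for the classes ahead. For all classes within distance $M$, it lies in $[(1-\gamma)G,G]$.

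Finally, tameness shows that $y$ serves only $O(v^{3\beta})=o(n)$ of these devices. Omitting them changes the sum by $o(1)$. This proves (S1) and (S2). ∎

## References

[1] M. Gharbieh, H. ElSawy, H.-C. Yang, A. Bader, and M.-S. Alouini, "Spatiotemporal model for uplink IoT traffic: Scheduling and random access paradox," arXiv:1810.05309, 2018.

[2] Y. Zhong, M. Haenggi, T. Q. S. Quek, and W. Zhang, "On the stability of static Poisson networks under random access," *IEEE Trans. Commun.*, vol. 64, 2016.

[3] H. H. Yang, T. Q. S. Quek, and H. V. Poor, "A unified framework for SINR analysis in Poisson networks with traffic dynamics," arXiv:2007.10821, 2020.

[4] A. B. Carleial and M. E. Hellman, "Bistable behavior of ALOHA-type systems," *IEEE Trans. Commun.*, vol. 23, 1975.

[5] C. Bordenave, D. McDonald, and A. Proutiere, "Asymptotic stability region of slotted-Aloha," arXiv:0809.5023, 2008.

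[6] A. AlAmmouri, J. G. Andrews, and F. Baccelli, "Stability and metastability of traffic dynamics in uplink random access networks," arXiv:1906.04683, 2019.

[7] R. Combes, F. Mathieu, and T. Bonald, "Exponential backoff: Meta-stability and implicit admission control," arXiv:2609.37073, 2026.

[8] A. Sankararaman, F. Baccelli, and S. Foss, "Interference queueing networks on grids," *Ann. Appl. Probab.*, vol. 29, 2019.

[9] M. Durvy, O. Dousse, and P. Thiran, "On the fairness of large CSMA networks," *IEEE J. Sel. Areas Commun.*, vol. 27, 2009.

[10] Y. Imry and S.-K. Ma, "Random-field instability of the ordered state of continuous symmetry," *Phys. Rev. Lett.*, vol. 35, 1975.

[11] M. Aizenman and J. Wehr, "Rounding effects of quenched randomness on first-order phase transitions," *Commun. Math. Phys.*, vol. 130, 1990.

[12] P. Villa Martín, J. A. Bonachela, and M. A. Muñoz, "Quenched disorder forbids discontinuous transitions in nonequilibrium low-dimensional systems," *Phys. Rev. E*, vol. 89, 2014.

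[13] A. L. Toom, "Stable and attractive trajectories in multicomponent systems," in *Multicomponent Random Systems*, Dekker, 1980.

[14] C. H. Bennett and G. Grinstein, "Role of irreversibility in stabilizing complex and nonergodic behavior in locally interacting discrete systems," *Phys. Rev. Lett.*, vol. 55, 1985.

[15] M. A. McCann, *Memory in Media with Manufacturing Faults*, Ph.D. thesis, Princeton University, 2007.

[16] P. Gács and J. Reif, "A simple three-dimensional real-time reliable cellular array," *J. Comput. Syst. Sci.*, vol. 36, 1988.

[17] A. Klein, "Extinction of contact and percolation processes in a random environment," *Ann. Probab.*, vol. 22, 1994.

[18] P. Balister, B. Bollobás, M. Przykucki, and P. Smith, "Subcritical $\mathcal U$-bootstrap percolation models have non-trivial phase transitions," *Trans. Amer. Math. Soc.*, vol. 368, 2016.

[19] T. M. Liggett, R. H. Schonmann, and A. M. Stacey, "Domination by product measures," *Ann. Probab.*, vol. 25, 1997.
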